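# A direction-independent lower bound for derivative-free projection methods with the Ou–Li line search

Claude

*Autonomous unpublished manuscript*

**Abstract** The line search of Ou and Li for monotone equations with convex constraints depends on weights $\lambda_k$, and their linear convergence theorem requires $\inf_k\lambda_k>0$. We determine how far this requirement can be relaxed for Lipschitz mappings with an error bound. The search directions may be chosen in any way, subject to the usual descent and boundedness conditions with fixed constants. In dimension at least three, a prescribed weight sequence guarantees R-linear convergence if and only if its averages have a positive lower limit. Otherwise one problem and one starting point defeat all choices of directions at once. For nonincreasing weights, the worst-case number of correct digits after $k$ iterations is of order $\ln k+\sum_{j<k}\lambda_j^2$, even with the best directions. The examples exist whenever the Lipschitz constant exceeds an explicit threshold, which cannot be lowered. We also give a direction rule that restores R-linear convergence for all weights if the problem is in addition unconstrained, strongly monotone or continuously differentiable.

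**Keywords** Nonlinear monotone equations · Projection method · Line search · Error bound · Lower bound

**Mathematics Subject Classification** 90C30 · 65K05 · 65H10

## 1 Introduction

We study the constrained system

$$F(x)=0,\quad x\in X, \tag{1.1}$$

in which $X\subseteq R^n$ is nonempty, closed and convex, and $F:R^n\to R^n$ is monotone, that is, $(F(x)-F(y))^T(x-y)\ge0$ for all $x,y\in R^n$. Norms are Euclidean, $P_X$ is the projection onto $X$, and $F_k$ stands for $F(x_k)$. We write $x^{(i)}$ for the coordinates of $x$, $e_i$ for the coordinate vectors, and $r_+=\max\{r,0\}$.

Many derivative-free methods for (1.1) descend from the hyperplane projection method of Solodov and Svaiter [1]. They differ mainly in the search direction $d_k$. Spectral gradient directions were used in [2, 3] and conjugate gradient directions in [4]. Ou and Li [5] adapted the scaled conjugate gradient (SCG) direction of Andrei [6]. The convergence proofs typically use the direction only through the inequalities

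$$F_k^Td_k\le-c_1\|F_k\|^2,\qquad \|d_k\|\le c_2\|F_k\|, \tag{1.2}$$

where $0<c_1\le c_2$. General frameworks built on safeguards of this kind are given in [7–9].

The other ingredient is a backtracking search from an initial stepsize $\beta$. It accepts $z=x_k+\alpha d_k$ when $-F(z)^Td_k\ge\sigma\alpha\gamma\|d_k\|^2$. Three choices of $\gamma$ are compared in [5]:

**LS1** $\gamma=1$.

**LS2** $\gamma=\|F(z)\|$.

**MLS** $\gamma=\lambda_k+(1-\lambda_k)\|F(z)\|$.

The last one was introduced by Ou and Li. Assuming Lipschitz continuity, a local error bound and $\lambda_k\ge\lambda_{\min}>0$, they proved that the distance to the solution set converges Q-linearly [5, Theorem 3.6]. They also suggested lowering $\lambda_k$ near the solution, so that MLS resembles LS2 there, and they left the local behaviour under weaker conditions for future work.

LS2 has also been used with convex constraints [10], and a related search was proposed in [11]. Recent methods often keep $\gamma$ away from zero by truncation [9, 12]. For LS1 and $X=R^n$, Kimiaei, Shabani and Breuß [13] obtain linear convergence under an error bound for all directions that satisfy angle and scaling conditions. The unified analysis in [7] covers six line searches and gives a sublinear rate estimate. These are upper bounds, and they do not tell whether small weights really cost linear convergence. A slow example for one method would not settle this either, since a better direction might remove the difficulty. We know of no earlier lower bound that holds for all directions satisfying (1.2).

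We prove such a bound. Let $\lambda_k\in[0,1]$ and $\Lambda_k=\sum_{j<k}\lambda_j^2$. Let $n\ge3$, and let the Lipschitz constant satisfy $L>1/(\beta c_1)$.

First, for each nonincreasing weight sequence we construct a problem with a polyhedral feasible set, the unique solution $0$ and a global error bound. From $x_0=e_1$, *every* sequence of directions satisfying (1.2) gives

$$\|x_k\|\ge (k+1)^{-1/2}e^{-\Lambda_k}.$$

The directions may even be chosen with complete knowledge of $F$. A matching upper bound shows that $\ln(1/\|x_k\|)$ is of exact order $\ln(k+1)+\Lambda_k$. For LS2 the error is of exact order $k^{-1/2}$.

Second, an arbitrary prescribed weight sequence guarantees R-linear convergence exactly when

$$\liminf_{k\to\infty}\frac1k\sum_{j<k}\lambda_j>0. \tag{1.3}$$

The criterion is the same for the best directions, the worst directions and the SCG direction.

Third, the main features of the examples are necessary. Suitable directions give linear convergence for all weights if $L<1/(\beta c_1)$. When $c_1<c_2$, they also do so for every $L$ if the problem is unconstrained, strongly monotone or continuously differentiable.

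Section 2 describes the methods, and Sect. 3 gives the upper bound. The lower bounds are proved in Sect. 4. Section 5 treats the cases in which the direction can compensate for small weights, and Sect. 6 concludes.

## 2 The projection method

The following scheme is Algorithm 2.1 of [5] with tolerance zero, with the direction left free, and with weights in $[0,1]$.

**Algorithm 2.1**

**Step 0** Choose $x_0\in X$, $\beta,\sigma>0$, $\rho\in(0,1)$ and $0<c_1\le c_2$. Put $k=0$.

**Step 1** Stop if $F_k=0$.

**Step 2** Choose any $d_k$ that satisfies (1.2).

**Step 3** Let $\alpha_k$ be the largest $\alpha\in\{\beta,\beta\rho,\beta\rho^2,\dots\}$ for which $z=x_k+\alpha d_k$ satisfies

$$F(z)^T(x_k-z)\ge\sigma\big[\lambda_k+(1-\lambda_k)\|F(z)\|\big]\|x_k-z\|^2, \tag{2.1}$$

and put $z_k=x_k+\alpha_kd_k$.

**Step 4** Stop if $F(z_k)=0$. Otherwise put

$$x_{k+1}=P_X[x_k-\xi_kF(z_k)],\qquad \xi_k=\frac{F(z_k)^T(x_k-z_k)}{\|F(z_k)\|^2}. \tag{2.2}$$

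**Step 5** Increase $k$ by one and return to Step 1.

The test (2.1) is MLS multiplied by $\alpha$. We call a direction satisfying (1.2) *admissible*, and we call any sequence generated by Algorithm 2.1 an *admissible run*. We use the notation

$$s_k=x_{k+1}-x_k,\qquad h_k=\xi_k\|F(z_k)\|,\qquad H_k^-=\{x:F(z_k)^T(x-z_k)\le0\}.$$

Thus $h_k$ is the distance from $x_k$ to $H_k^-$.

**Remark 2.1** Formula (2.2) projects first onto $H_k^-$ and then onto $X$. In [5] it is described as the projection onto their intersection,

$$x_{k+1}=P_{X\cap H_k^-}[x_k], \tag{2.3}$$

but the two points differ in general. For variational inequalities, Solodov and Svaiter [14] pointed out that a step of type (2.3) can be much longer than one of type (2.2). Our construction exploits this difference.

The *SCG method* of [5] takes $d_0=-F_0$ and $d_{k+1}=-Q_{k+1}F_{k+1}$ in Step 2, where

$$Q_{k+1}=\theta_{k+1}I-\theta_{k+1}\frac{w_ks_k^T+s_kw_k^T}{w_k^Ts_k}+\Big(1+\theta_{k+1}\frac{w_k^Tw_k}{w_k^Ts_k}\Big)\frac{s_ks_k^T}{w_k^Ts_k}.$$

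Here $w_k=F_{k+1}-F_k+ts_k$, $t\in(0,1)$ and $\theta_{k+1}=s_k^Ts_k/w_k^Ts_k$. We need a version of [5, Lemma 3.1] that involves $F$ only at the iterates.

**Lemma 2.1** *Let $n\ge2$ and $\ell\ge1$. Suppose that $s_k\ne0$ and $\|F_{k+1}-F_k\|\le\ell\|s_k\|$. Then the SCG directions $d_0$ and $d_{k+1}$ satisfy (1.2) with*

$$c_1=\frac1{(\ell+t)(2+\ell^2/t^2)},\qquad c_2=\frac{2+\ell^2/t^2}{t}. \tag{2.4}$$

*Proof* Choose an orthonormal basis in which $s_k=\|s_k\|(1,0,\dots,0)^T$ and $w_k=a\|s_k\|(1,r,0,\dots,0)^T$. Monotonicity and the hypothesis give $t\le a\le\ell+t$ and $|r|\le\ell/t$. In this basis

$$Q_{k+1}=\frac1a\,\mathrm{diag}\left(\begin{pmatrix}1+r^2&-r\\-r&1\end{pmatrix},\,I\right).$$

The $2\times2$ block has determinant $1$ and trace $2+r^2$. Hence all eigenvalues of $Q_{k+1}$ lie in $[c_1,c_2]$. The claim for $d_0$ follows from $c_1\le1\le c_2$. □

## 3 Convergence analysis

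We use the assumptions of [5]. Since trial points may leave $X$, monotonicity and Lipschitz continuity are required on all of $R^n$.

**A1** Problem (1.1) has a nonempty solution set $X^*$.

**A2** $F$ is Lipschitz continuous on $R^n$ with constant $L$.

**A3** Each $x^*\in X^*$ has a neighbourhood on which $\|F(x)\|\ge\nu\,\mathrm{dist}(x,X^*)$ for some $\nu>0$.

Rate statements refer to infinite runs, and a run that stops is counted as linearly convergent. Put $D_k=\mathrm{dist}(x_k,X^*)$ and $p_k=\max\{h_k,\|s_k\|\}$. The arguments in this section are the standard ones [1, 5, 15], with the dependence on $\lambda_k$ kept explicit.

**Lemma 3.1** *Let* A1 *and* A2 *hold. Then Step 3 is well defined. There are $\underline\alpha,c_3>0$, depending only on $L$, $D_0$ and the constants in Step 0, such that every admissible run satisfies*

$$\|x_{k+1}-x^*\|^2\le\|x_k-x^*\|^2-p_k^2\quad\text{for all }x^*\in X^*, \tag{3.1}$$

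$$\alpha_k\ge\underline\alpha,\qquad h_k\ge c_3\|F_k\|(\lambda_k+\|F_k\|). \tag{3.2}$$

*The run converges to some $\bar x\in X^*$, and $\|x_k-\bar x\|\le2D_k$. The same holds with (2.3) in place of (2.2).*

*Proof* Put $L_1=1+\beta c_2L$. For $z=x_k+\alpha d_k$ with $0<\alpha\le\beta$, we have

$$\|F(z)\|\le L_1\|F_k\|,\qquad -F(z)^Td_k\ge(c_1-\alpha Lc_2^2)\|F_k\|^2.$$

Therefore (2.1) holds whenever

$$\alpha\le \frac{c_1}{c_2^2\,(L+\sigma\max\{1,L_1\|F_k\|\})}. \tag{3.3}$$

Monotonicity gives $X^*\subseteq H_k^-$. The point $x_k-\xi_kF(z_k)$ is the projection of $x_k$ onto $H_k^-$, so its squared distance to $x^*$ is at most $\|x_k-x^*\|^2-h_k^2$. For (2.2), nonexpansiveness of $P_X$ now gives $\|s_k\|\le h_k$ and (3.1). For (2.3), we have $\|s_k\|\ge h_k$, and (3.1) is the projection inequality for $X\cap H_k^-$.

It follows that $\|F_k\|\le LD_k\le LD_0$, so (3.3) provides $\underline\alpha$. Since $\|d_k\|\ge c_1\|F_k\|$, the test (2.1) yields

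$$h_k\ge\sigma\Big(\frac{\lambda_k}{\|F(z_k)\|}+1-\lambda_k\Big)\|x_k-z_k\|^2\ge\frac{\sigma\underline\alpha^2c_1^2}{L_1}\|F_k\|\big(\lambda_k+(1-\lambda_k)\|F_k\|\big).$$

The last factor is at least $(\lambda_k+\|F_k\|)/(1+LD_0)$, which proves (3.2).

By (3.1) and (3.2), $\sum_k\|F_k\|^4<\infty$. The bounded sequence $\{x_k\}$ thus has a cluster point $\bar x\in X^*$, and (3.1) forces $x_k\to\bar x$. If $x^*$ is a solution nearest to $x_k$, then $\|\bar x-x^*\|\le D_k$ by (3.1). Hence $\|x_k-\bar x\|\le2D_k$. □

**Theorem 3.2** *Let* A1–A3 *hold. For every admissible run there is $c>0$ such that*

$$D_k\le\min\big\{(D_0^{-2}+ck)^{-1/2},\ D_0e^{-c\Lambda_k/2}\big\}\quad\text{for all }k. \tag{3.4}$$

*If the error bound holds on $R^n$ with a single constant $\nu$, one can take $c=c_3^2\min\{\nu^2,\nu^4\}$.*

*Proof* By A3 at $\bar x$, we have $\|F_k\|\ge\nu D_k$ for large $k$. Since no $F_k$ vanishes, this holds for all $k$ after decreasing $\nu$. Then (3.1) and (3.2) give

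$$D_{k+1}^2\le D_k^2\,(1-c\lambda_k^2-cD_k^2).$$

Consequently $D_{k+1}^{-2}\ge D_k^{-2}+c$ and $D_{k+1}^2\le e^{-c\lambda_k^2}D_k^2$, and (3.4) follows. □

## 4 Lower bounds

Throughout this section, $n\ge3$, the constants in Step 0 are arbitrary but fixed, and

$$L>\frac1{\beta c_1}. \tag{4.1}$$

In the construction, the iterates stay on the positive $e_1$-axis, which lies on the boundary of $X$. Every admissible direction crosses a kink of $F$. Beyond the kink, $F$ is a skew-symmetric field that vanishes on the axis, plus a small gradient term. The gradient term makes the line search accept the trial point. The skew-symmetric field determines the normal of the separating hyperplane, and $P_X$ then cancels almost the whole step.

Fix $M$ with $1/(\beta c_1)<M<L$, and put

$$\omega=\frac{L-M}5,\qquad \kappa=\frac{2c_2}{c_1},\qquad a_0=\frac{\rho M}{2\kappa^2(L+\sigma)}.$$

Choose $\delta>0$ so small that

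$$\beta c_1M(1-\kappa\delta)^2\ge1,\qquad \delta\le\min\Big\{\frac1{2048},\frac{\rho}{8\kappa},\frac1{4L\kappa},\frac\omega M,\ \omega a_0,\ \frac{\omega\rho}{16\sigma\kappa^2}\Big\}. \tag{4.2}$$

Define

$$X=\{x:\ x^{(1)}\ge0,\ |x^{(2)}|\le\delta^3x^{(3)}\},\qquad \mathcal C=\{x:\ x^{(1)}\ge\|(x^{(4)},\dots,x^{(n)})\|\},$$

where $\mathcal C=\{x:x^{(1)}\ge0\}$ if $n=3$. The set $X$ is a polyhedral cone with nonempty interior. Further, let

$$v=\delta^2e_1+e_2,\qquad w=\delta e_1+e_2,\qquad Kx=x^{(3)}e_2-x^{(2)}e_3,\qquad N(x)=x-P_{\mathcal C}[x].$$

A *profile* is a nondecreasing function $g:(0,\infty)\to(0,1]$ with $g(\tau)\ge\min\{\tau,1\}$. Given a profile, put $\chi(r)=\int_0^{r_+}g(4u/\delta)\,du$ and

$$F(x)=M(v^Tx)_+\,v+\omega\big[\chi(w^Tx)\,w+Kx+N(x)\big]. \tag{4.3}$$

The function $\chi$ is nondecreasing and 1-Lipschitz, and $0\le\chi(r)\le r_+$. For $\tau>0$ it satisfies

$$\chi(\delta\tau/2)\ge\tfrac14\delta\tau\,g(\tau),\qquad \chi(\delta\tau)\le\delta\tau\,g(4\tau). \tag{4.4}$$

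**Lemma 4.1** *The mapping (4.3) is monotone and $L$-Lipschitz on $R^n$, and $F(0)=0$. Its restriction to $\{\tau e_1:\tau\ge0\}$ is Lipschitz with constant $2L\delta\le1$. There is $\nu>0$, independent of the profile, such that*

$$\|F(x)\|\ge\nu\|x\|\quad\text{for all }x\in R^n. \tag{4.5}$$

*Proof* The matrix $K$ is skew-symmetric, and the other three terms are gradients of convex functions. So $F$ is monotone. Its Lipschitz constant is at most $M(1+\delta^4)+4\omega\le L$. On the ray, $K$ and $N$ vanish, and the Lipschitz constant is at most $\sqrt2(M\delta^2+\omega\delta)\le2L\delta$.

To prove (4.5), put $A=M(v^Tx)_+$, $B=\omega\chi(w^Tx)$ and $E=(\|x\|\,\|F(x)\|)^{1/2}$. Let $C$ denote constants independent of $x$ and $g$. Since $\mathcal C$ is a cone, $x^TN(x)=\|N(x)\|^2$. Hence

$$E^2\ge x^TF(x)\ge A^2/M+B^2/\omega+\omega\|N(x)\|^2.$$

Thus $A$, $B$ and $\|N(x)\|$ are at most $CE$. Also $\|F(x)\|\le\sqrt L\,E$.

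The second and third coordinates of $F(x)$ are $A+B+\omega x^{(3)}$ and $-\omega x^{(2)}$. Therefore $|x^{(2)}|,|x^{(3)}|\le CE$. From $v^Tx\le A/M$ we then get $x^{(1)}\le CE$. The point $\hat x=x-N(x)$ belongs to $\mathcal C$, so

$$\|(\hat x^{(4)},\dots,\hat x^{(n)})\|\le\hat x^{(1)}\le CE.$$

Together these bounds give $\|x\|\le CE$, which implies (4.5). □

Thus A1–A3 hold with $X^*=\{0\}$. The next lemma controls one iteration for all admissible directions simultaneously.

**Lemma 4.2** *Let $F$ be given by (4.3), and let $x_k=\tau e_1$ with $0<\tau\le1$. For every admissible $d_k$ and every $\lambda_k\in[0,1]$, the algorithm does not stop at iteration $k$, and*

$$\|z_k-x_k\|\le\tau/4,\qquad x_{k+1}=\tau'e_1\quad\text{with}\quad \tau/2\le\tau'<\tau. \tag{4.6}$$

*If moreover $\lambda_k\le g(\tau)$, then*

$$\tau'\ge\tau\exp\big(-g(4\tau)^2/256\big). \tag{4.7}$$

*Proof* Write $x=x_k$ and $d=d_k$. Note that $\kappa\ge2$ and $\kappa\delta\le1/8$.

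*(a) Position of the trial points.* We have

$$F(x)=M\delta^2\tau\,v+\omega\chi(\delta\tau)\,w=f_1e_1+f_2e_2,$$

where $f_2\ge M\delta^2\tau$ and $0<f_1\le\delta f_2$. By (1.2),

$$c_1\|F(x)\|^2\le-f_2d^{(2)}+\delta c_2\|F(x)\|^2.$$

Since $f_2\le\|F(x)\|$, this gives

$$-d^{(2)}\ge c_1(1-\kappa\delta)\|F(x)\|,\qquad \|d\|\le\kappa|d^{(2)}|. \tag{4.8}$$

For a trial point $z=x+\alpha d$, call $y=-z^{(2)}=\alpha|d^{(2)}|>0$ its *depth*. Then

$$\|z-x\|\le\kappa y,\qquad v^T(x-z),\ w^T(x-z)\in[(1-\kappa\delta)y,(1+\kappa\delta)y]\subseteq[y/2,2y]. \tag{4.9}$$

Put $y_*=\delta^2\tau/(1-\kappa\delta)$, so that $\delta^2\tau\le y_*\le2\delta^2\tau$. By (4.9),

$$v^Tz\le0\quad\text{whenever }y\ge y_*. \tag{4.10}$$

By (4.8) and (4.2), the first trial point has depth at least $\beta c_1(1-\kappa\delta)M\delta^2\tau\ge y_*$. Each backtracking step multiplies the depth by $\rho$.

*(b) The depth of $z_k$ is below $2\delta\tau$.* The vector $Kz$ is orthogonal to both $z$ and $x$. Therefore

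$$F(z)^T(x-z)=M(v^Tz)_+\,v^T(x-z)+\omega\chi(w^Tz)\,w^T(x-z)+\omega N(z)^T(x-z). \tag{4.11}$$

The last term is nonpositive, because $N$ is monotone and $N(x)=0$. The right side of (2.1) is positive, because $F^{(3)}(z)=\omega y>0$. If $y\ge2\delta\tau$, then $v^Tz\le0$ and $w^Tz\le0$, so $z$ is rejected.

For trial points with $y\le2\delta\tau$, (4.9), (4.2) and Lemma 4.1 give

$$\|z-x\|\le\tau/4,\qquad N(z)=0,\qquad \|F(z)\|\le2L\delta\tau+2L\kappa\delta\tau\le\tau. \tag{4.12}$$

At such points the bracket in (2.1) is at most $\max\{\lambda_k,\tau\}\le1$.

*(c) The depth of $z_k$ is at least $a_0\delta^2\tau$.* By (4.9) and Lipschitz continuity,

$$F(z)^T(x-z)\ge F(x)^T(x-z)-L\kappa^2y^2\ge\tfrac12M\delta^2\tau y-L\kappa^2y^2.$$

This is at least $\sigma\kappa^2y^2$ when $y\le a_0\delta^2\tau/\rho$, and then $z$ passes the test. Since $a_0\delta^2\tau/\rho<y_*$, the search starts above this depth. It therefore stops at a depth of at least $a_0\delta^2\tau$.

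*(d) The projection.* From now on write $G=F(z_k)$ and $\tau'=\tau-\xi_kG^{(1)}$. By (4.12), $G^{(i)}=0$ for $i\ge4$. Since (4.11) is positive at $z_k$, one of the numbers $(v^Tz_k)_+$ and $\chi(w^Tz_k)$ is positive, and hence $G^{(1)}>0$. Thus

$$0<\tau-\tau'\le h_k\le\|x-z_k\|\le\tau/4.$$

By (c), (4.2) and (4.12),

$$G^{(3)}\ge\omega a_0\delta^2\tau\ge\delta^3\tau\ge\delta^3|G^{(2)}|.$$

For every $u\in X$ it follows that

$$(x-\xi_kG-\tau'e_1)^T(u-\tau'e_1)=-\xi_k\big(G^{(2)}u^{(2)}+G^{(3)}u^{(3)}\big)\le0.$$

Hence $P_X[x-\xi_kG]=\tau'e_1$, and (4.6) is proved.

*(e) Small weights.* Suppose that $\lambda_k\le g(\tau)$. By (a), one of the points $z=x+\beta\rho^id$ has depth $y\in[y_*,y_*/\rho)$. For this point, $y\le2\delta^2\tau/\rho\le\delta\tau/4$, so $w^Tz\ge\delta\tau/2$. By (4.11), (4.12) and (4.4), the left side of (2.1) is at least

$$\tfrac18\,\omega\delta\tau\,g(\tau)\,y.$$

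Since $\max\{\lambda_k,\tau\}\le g(\tau)$, the right side is at most

$$\sigma g(\tau)\kappa^2y^2\le2\sigma\kappa^2\rho^{-1}\delta^2\tau\,g(\tau)\,y.$$

By (4.2), this point passes the test. Consequently the depth $y_k$ of $z_k$ is at least $y_*$, and $v^Tz_k\le0$ by (4.10).

Put $\bar\chi=\chi(w^Tz_k)$. By (4.9) and (4.4), $\bar\chi\le\delta\tau g(4\tau)$. Moreover,

$$G^{(1)}=\omega\delta\bar\chi,\qquad G^T(x-z_k)\le2\omega\bar\chi y_k,\qquad \|G\|\ge\omega y_k.$$

Using $y_k\ge\delta^2\tau$, we obtain

$$\tau-\tau'=\xi_kG^{(1)}\le\frac{2\delta\bar\chi^2}{y_k}\le2\delta\tau\,g(4\tau)^2\le\frac{\tau\,g(4\tau)^2}{1024}.$$

Now (4.7) follows from $1-r\ge e^{-2r}$ for $0\le r\le1/2$. □

It remains to fit the profile to the weights.

**Theorem 4.3** *Let $n\ge3$ and $L>1/(\beta c_1)$, and let $X$ and $\nu$ be as above; they do not depend on the weights. In each of the following cases there is a monotone $L$-Lipschitz mapping $F$, with $F(0)=0$ and the error bound (4.5), such that every admissible run from $x_0=e_1$ is infinite and has the stated property.*

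(i) *If $\{\lambda_k\}$ is a prescribed nonincreasing sequence, then*

$$\|x_k\|\ge(k+1)^{-1/2}e^{-\Lambda_k}\quad\text{for all }k.$$

(ii) *If $\{\lambda_k\}$ is any prescribed sequence that violates (1.3), then $\limsup_k\|x_k\|^{1/k}=1$.*

(iii) *If the weights are chosen adaptively with $\lambda_k\le\psi(\|F_k\|)$, where $\psi$ is a given nondecreasing function with $\psi(0+)=0$, then $\|x_{k+1}\|/\|x_k\|\to1$.*

*In all cases, $\min\{\|F_k\|,\|F(z_k)\|\}\ge\frac34\nu\|x_k\|$.*

*Proof* Take $F$ from (4.3). For any profile, Lemma 4.2 shows that the run is infinite and that $x_k=\tau_ke_1$, where $\tau_0=1$ and $\tau_k/2\le\tau_{k+1}<\tau_k$. The final assertion follows from (4.5) and (4.6).

(i) Put $\bar\lambda_j=\lambda_{\lfloor j/64\rfloor}$ and

$$b_k=(k+1)^{-1/2}\exp\Big(-\frac1{64}\sum_{j<k}\bar\lambda_j^2\Big).$$

The sequence $\{b_k\}$ decreases from $1$ to $0$, and $b_k\ge(k+1)^{-1/2}e^{-\Lambda_k}$. Use the profile

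$$g(\tau)=\max\big\{\min\{\tau,1\},\ \max\{\lambda_j:b_j\le\tau\}\big\}.$$

We prove by induction that $\tau_k\ge b_k$. This is clear for $k=0$. Suppose that it holds for $k$. If $\tau_k\ge2b_k$, then $\tau_{k+1}\ge b_k\ge b_{k+1}$.

Now let $b_k\le\tau_k<2b_k$. Then $\lambda_k\le g(\tau_k)$, so (4.7) applies. If $j\le k$ and $b_j\le4\tau_k$, then

$$\sqrt{\frac{k+1}{j+1}}\le \frac{b_j}{b_k}\le8,$$

and so $j\ge\lfloor k/64\rfloor$. Hence every $j$ with $b_j\le4\tau_k$ satisfies $\lambda_j\le\bar\lambda_k$. Since also $(4\tau_k)^2\le64/(k+1)$, we get

$$g(4\tau_k)^2\le\bar\lambda_k^2+\frac{64}{k+1}.$$

Therefore

$$\tau_{k+1}\ge b_k\exp\Big(-\frac{\bar\lambda_k^2}{256}-\frac1{4(k+1)}\Big)\ge b_{k+1},$$

where the last step uses $\frac12\ln\frac{k+2}{k+1}\ge\frac1{4(k+1)}$.

In (ii) and (iii) the claims are immediate if $\{\tau_k\}$ has a positive limit, so we may assume that $\tau_k\to0$.

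(ii) Choose positive integers $k_1<k_2<\cdots$ with $\sum_{j<k_i}\lambda_j\le k_i/i^2$. Use the profile

$$g(\tau)=\max\big\{\min\{\tau,1\},\ \max\{1/i:2^{-k_i}\le\tau\}\big\},$$

which satisfies $g(0+)=0$. For $j<k_i$ we have $\tau_j\ge2^{-k_i}$, and hence $g(\tau_j)\ge1/i$. At most $k_i/i$ of these indices have $\lambda_j>1/i$. Applying (4.6) to them and (4.7) to the others gives

$$\frac1{k_i}\ln\frac1{\tau_{k_i}}\le\frac{\ln2}{i}+\frac1{256\,k_i}\sum_{j<k_i}g(4\tau_j)^2.$$

The right side tends to zero because $g(4\tau_j)\to0$.

(iii) Use $g(\tau)=\min\{1,\max\{\tau,\psi(\tau)\}\}$. By Lemma 4.1, $\|F_k\|\le\tau_k$, so $\lambda_k\le g(\tau_k)$ for all $k$. The claim follows from (4.7) and $g(0+)=0$. □

**Remark 4.1** On the problems of part (i), Theorem 3.2 applies with a constant independent of the weights and the directions. Hence, for some $c>0$, every admissible run from $e_1$ satisfies

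$$c\,\big(\ln(k+1)+\Lambda_k\big)\le\ln\frac1{\|x_k\|}\le\tfrac12\ln(k+1)+\Lambda_k.$$

The two bounds give the following worst-case rates.

| Nonincreasing weights | Error after $k$ iterations, as $k\to\infty$ |
|---|---|
| $\lambda_k=\lambda>0$ | $\exp(-\Theta(\lambda^2k))$ |
| $\lambda_k=(k+1)^{-r}$, $0<r<1/2$ | $\exp(-\Theta(k^{1-2r}))$ |
| $\lambda_k=(k+1)^{-1/2}$ | $k^{-\Theta(1)}$ |
| $\sum_k\lambda_k^2<\infty$, including LS2 | $\Theta(k^{-1/2})$ |

The first row shows that the factor $\lambda_{\min}^2$ in the contraction estimate of [5] has the right order. In the last row, the stopping test $\min\{\|F_k\|,\|F(z_k)\|\}\le\varepsilon$ needs $\Theta(\varepsilon^{-2})$ iterations, whereas LS1 needs $O(\ln(1/\varepsilon))$ on the same problem. The particular recursion (2.17) of [5] gives $\lambda_k\to2/3$ and therefore keeps the linear rate.

The constants obtained from Lemma 2.1 with $\ell=L$ need not satisfy (4.1). The SCG method is covered nevertheless.

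**Corollary 4.4** *Let $n\ge3$, let $c_1,c_2$ be given by (2.4) with $\ell=1$, and let $L>1/(\beta c_1)$. On the problems of Theorem 4.3, the SCG method started at $e_1$ obeys the lower bounds of that theorem.*

*Proof* The direction $d_0$ is admissible. If $d_0,\dots,d_k$ are admissible, Lemma 4.2 shows that $x_k$ and $x_{k+1}$ are distinct points of the positive $e_1$-axis. Then $\|F_{k+1}-F_k\|\le\|s_k\|$ by Lemma 4.1, and $d_{k+1}$ is admissible by Lemma 2.1. □

**Corollary 4.5** *Fix $n\ge3$, the constants in Step 0, $t\in(0,1)$ and a sequence $\{\lambda_k\}\subseteq[0,1]$. Consider all problems in $R^n$ that satisfy* A1–A3*, with any Lipschitz constant, and all starting points in $X$. The following statements are equivalent.*

(a) *Condition (1.3) holds.*

(b) *For each problem and starting point, every admissible run converges R-linearly.*

(c) *For each problem and starting point, some admissible run converges R-linearly.*

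(d) *For each problem and starting point, the SCG method converges R-linearly.*

*Proof* Assume (a). The Cauchy–Schwarz inequality gives $\liminf_k\Lambda_k/k>0$. Then (b) follows from Theorem 3.2 and $\|x_k-\bar x\|\le2D_k$. The same argument gives (d). Indeed, (3.1) ensures $s_k\neq0$ at each step, so by induction the SCG directions are admissible for the constants (2.4) with $\ell=\max\{L,1\}$.

Next, (b) implies (c), because $-c_1F_k$ is always admissible. Finally, if (a) fails, then (c) fails by Theorem 4.3(ii), and (d) fails by Corollary 4.4. □

**Remark 4.2** Theorem 4.3 also covers several common modifications of Algorithm 2.1, with the same proof.

- The initial stepsize may be any $\beta_k\ge\beta$.
- The bracket in (2.1) may be replaced by any positive number not exceeding $\max\{\lambda_k,\|F(z)\|\}$, such as $\|F(z)\|/(1+\|F(z)\|)$.
- The number $\xi_k$ may be multiplied by a relaxation factor in $(0,2)$, because both estimates of $\tau-\tau'$ in Lemma 4.2 have a factor of two to spare.

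## 5 Sharpness of the assumptions

We first show that the threshold (4.1) cannot be lowered.

**Proposition 5.1** *Let* A1–A3 *hold with $L<1/(\beta c_1)$, and take $d_k=-c_1F_k$. Then $D_k\to0$ Q-linearly for all weights in $[0,1]$.*

*Proof* We have $\|F(z_k)-F_k\|\le\beta c_1L\|F_k\|$. Hence $F(z_k)^TF_k\ge(1-\beta c_1L)\|F_k\|^2$ and $\|F(z_k)\|\le2\|F_k\|$. It follows that

$$h_k\ge\tfrac12\underline\alpha c_1(1-\beta c_1L)\|F_k\|.$$

Now apply (3.1) and A3. □

In Sect. 4 the solution lies on the boundary of $X$, the mapping is neither strongly monotone nor smooth, and the update is (2.2). We now show that each of these features is needed. The following rule aims slightly beyond the previous trial point. If the previous iteration made little progress, this forces the line search to backtrack further.

**Algorithm 5.1** (a rule for Step 2) Let $c_1<c_2$. Fix $\theta>c_1$ and numbers $q_1,q_2,\ldots>1$ with $\theta\prod_jq_j<c_2$. The iterations are grouped into cycles, the first of which starts at index $0$.

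A cycle that starts at index $m$ uses $d_m=-\theta F_m$. After each iteration $k$ of this cycle, form

$$\bar d_{k+1}=q_{k-m+1}\,\frac{z_k-x_{k+1}}{\alpha_k}.$$

Start a new cycle at index $k+1$ if one of the following holds:

(R1) $\bar d_{k+1}$ is not admissible at $x_{k+1}$;

(R2) $k>m$ and $\alpha_k\ge\alpha_{k-1}$.

Otherwise continue the cycle with $d_{k+1}=\bar d_{k+1}$.

All directions produced by this rule are admissible. The rule uses no extra function values and no knowledge of $L$.

**Theorem 5.2** *Let* A1–A3 *hold, let $c_1<c_2$, and let the weights in $[0,1]$ be arbitrary. Let $\{x_k\}$ be generated with the directions of Algorithm 5.1, and let $\bar x$ be its limit. Then $x_k\to\bar x$ R-linearly in each of the following cases:*

(a) *$\bar x$ is an interior point of $X$, for example when $X=R^n$;*

(b) *the update (2.3) is used in place of (2.2);*

(c) *$F$ is strongly monotone on $R^n$;*

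(d) *$F$ is continuously differentiable near $\bar x$.*

*Proof* By Lemma 3.1, the stepsizes take only finitely many values, say $J$. Within a cycle they decrease strictly, except possibly at its last iteration. So a cycle has at most $J+1$ iterations.

We claim that there is $c>0$ such that each cycle, with first index $m$, contains an index $k$ with

$$p_k\ge c\|F_m\|. \tag{5.1}$$

By (3.1) and A3, this claim implies that every sufficiently late cycle reduces $D_k$ by a fixed factor. Since the cycles have bounded length and $\|x_k-\bar x\|\le2D_k$, the theorem follows.

Suppose that the claim is false. Since every $p_k$ is positive, there is a sequence of cycles, with $m\to\infty$, in which all $p_k$ are $o(\|F_m\|)$. For $k$ in such a cycle, A2 gives $F_{k+1}=F_m+o(\|F_m\|)$. Also $\bar d_{k+1}=q_{k-m+1}(d_k-s_k/\alpha_k)$, so by induction

$$\bar d_{k+1}=-\theta q_1\cdots q_{k-m+1}F_m+o(\|F_m\|).$$

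The coefficient $\theta q_1\cdots q_{k-m+1}$ lies in a fixed compact subset of $(c_1,c_2)$. Hence (R1) does not occur when $m$ is large, and the cycle ends through (R2).

Denote the last two indices of the cycle by $k$ and $k+1$, so that $\alpha_{k+1}\ge\alpha_k$. Put

$$u=z_k-x_{k+1},\qquad q=q_{k-m+1},\qquad \varphi(r)=F(x_{k+1}+ru)^Tu.$$

The number $q$ belongs to the finite set $\{q_1,\dots,q_J\}$. Since $u=\alpha_kd_{k+1}/q$, the ratio $\|u\|/\|F_m\|$ is bounded above and away from zero.

The function $\varphi$ is nondecreasing by monotonicity of $F$. We have $z_{k+1}=x_{k+1}+ru$ with $r=q\alpha_{k+1}/\alpha_k\ge q$, and (2.1) gives $\varphi(r)<0$. Therefore

$$\varphi(1)\le\varphi(q)<0. \tag{5.2}$$

On the other hand,

$$|\varphi(1)|=|F(z_k)^T(z_k-x_{k+1})|\le\|F(z_k)\|(h_k+\|s_k\|)=o(\|F_m\|^2). \tag{5.3}$$

In case (a), the point $x_k-\xi_kF(z_k)$ tends to $\bar x$, so it lies in $X$ for large $m$. Thus in cases (a) and (b) we have $x_{k+1}\in H_k^-$. This means $\varphi(1)\ge0$, contrary to (5.2).

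In case (c), let $\mu>0$ be the modulus of strong monotonicity. Then $\varphi(q)\ge\varphi(1)+\mu(q-1)\|u\|^2$. By (5.3) this is positive for large $m$, contrary to (5.2).

In case (d), $\varphi(r)=\varphi(0)+r\,u^TF'(\bar x)u+o(\|F_m\|^2)$ uniformly for bounded $r$. Hence

$$\varphi(q)=q\varphi(1)-(q-1)\varphi(0)+o(\|F_m\|^2).$$

By (1.2), $-\varphi(0)\ge\underline\alpha c_1\|F_{k+1}\|^2/q$. Together with (5.3), this gives $\varphi(q)>0$ for large $m$, again contrary to (5.2). Thus (5.1) holds in all four cases. □

**Remark 5.1** The choice of direction matters in Theorem 5.2. Take $F(x)=x$, $X=R^2$, $\beta=1$, $\lambda_k=0$ and $0<\sigma\|x_0\|\le1/2$. Let $x^\perp$ denote $x$ rotated by a right angle, and put $\eta_k=\sigma\|x_k\|$. The direction

$$d_k=-\tfrac12(1-\eta_k)(x_k+x_k^\perp)$$

is admissible with $c_1=1/4$ and $c_2=1$. At $z=x_k+d_k$ we have

$$F(z)^T(x_k-z)=\tfrac12\eta_k(1-\eta_k)\|x_k\|^2,\qquad \|z\|^2=\tfrac12(1+\eta_k^2)\|x_k\|^2.$$

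So the unit step is accepted and $\|s_k\|\le\sigma\|x_k\|^2$, which makes the convergence sublinear. Slow admissible runs therefore exist even for the identity mapping. The point of Theorem 4.3 is that its problems have no fast admissible run from $e_1$.

## 6 Conclusion

For Lipschitz monotone equations with an error bound in dimension at least three, condition (1.3) is the exact requirement on prescribed weights for R-linear convergence of the Ou–Li method. No other directions satisfying (1.2) with fixed constants allow a weaker requirement. For nonincreasing weights and $L>1/(\beta c_1)$, they cannot improve the order $\ln k+\Lambda_k$ of the worst-case number of correct digits either. The obstruction needs an active constraint, a nonsmooth mapping that is not strongly monotone, and the two successive projections in (2.2). If one of these is absent and $c_1<c_2$, Algorithm 5.1 restores the linear rate.

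Our results do not decide the borderline case $\beta c_1L=1$ or the constrained case $n=2$. For weights that are not nonincreasing, we have determined when the rate is linear, but not the best attainable rate when it is sublinear.
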